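\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CE}{\operatorname{CE}}
\newcommand{\eps}{\varepsilon}

\title{Learning Merton's Strategy versus Attaining Merton's Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven methods for Merton's problem are designed to converge to the strategy of an investor who knows the market. We show that this goal conflicts with Merton's objective when the investor learns while her wealth compounds. We consider incomplete markets with a factor on a compact state space, drifts of unknown functional form, and relative risk aversion $\gamma>1$. Without prior data, Merton's certainty-equivalent growth rate can be attained in all markets at once, but every learner that does so converges to the Kelly portfolio. Every learner that converges to Merton's strategy misses that rate in each market with a nonzero risk premium. When a history of length $H$ proportional to the horizon $T$ is available, we compute the smallest possible shortfall and construct a learner that attains it. If factors and returns are uncorrelated, the conflict disappears exactly when $H/T\ge 1-1/\gamma$. In the one-factor model with squared correlation at least $1/2$, no ratio $H/T$ removes it. Finally, we show that the minimax regret over $s$-smooth markets with $d$ factors is of order $T(H+T)^{-2s/(2s+d)}$ for all $H\ge0$ and $T\ge1$, and we find it in closed form for the Black--Scholes market.
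\end{abstract}

\section{Introduction}

The expected utility model of Merton (1969) tells an investor what to hold once the market is known. There are two main ways to use it when the market is not known. The plug-in method estimates a model and then optimizes. Reinforcement learning (RL) adjusts a policy directly in response to data. Dai, Dong, Jia and Zhou (2023), henceforth DDJZ, develop the second approach for a price taker in an incomplete market who knows neither the functional forms of the coefficients nor a prior over them. They prove that their algorithm converges to Merton's strategy in the Black--Scholes market. In their empirical study, the agent is trained on ten years of data and then keeps learning while she trades for more than twenty-five years.

The two approaches share a measure of success: the policy should converge to that of the informed investor. Merton's investor, however, cares about the expected utility of her terminal wealth. This paper asks whether an agent who learns Merton's \emph{strategy} obtains Merton's \emph{value}, and what she should do if not.

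She does not, and faster convergence is no remedy. The reason can be seen in the Black--Scholes market with Sharpe ratio $\theta$, where Merton's risk exposure is $\theta/\gamma$. For $\gamma>1$ and a long horizon, expected utility is determined by the unlucky paths on which the realized Sharpe ratio is $\theta/\gamma$. On those paths a consistent learner concludes that the Sharpe ratio \emph{is} $\theta/\gamma$, and she chooses the exposure $\theta/\gamma^2$. She has applied her risk aversion twice. The correct exposure $\theta/\gamma$ is the growth-optimal exposure of Kelly (1956) for the data she has seen.

We turn this observation into an exact theory for incomplete markets. The unlucky paths of each market are the typical paths of another, and this correspondence is a bijection when functional forms are unrestricted. As a result, an online learner who attains Merton's value in all markets must converge to the Kelly portfolio, whatever her risk aversion $\gamma>1$ (Theorem~\ref{thm:conflict}). We then find the best performance compatible with convergence to any prescribed rule, given a history proportional to the horizon (Theorem~\ref{thm:price}). The amount of history that makes it safe to learn Merton's strategy depends on the hedging demand: it is $(1-1/\gamma)T$ when there is none, and exceeds every multiple of $T$ when the factor is strongly correlated with returns (Theorem~\ref{thm:history}).

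Finally, we determine how well the data-driven Merton problem can be solved when no convergence is imposed. Theorem~\ref{thm:minimax} gives the minimax regret, up to constants, from purely online learning to offline learning with a fixed horizon. Theorem~\ref{thm:bs} gives the exact answer in the Black--Scholes market.

\subsection*{Related Literature}

Continuous-time RL with randomized policies was developed by Wang, Zariphopoulou and Zhou (2020) and Jia and Zhou (2022). Besides DDJZ, portfolio applications include Huang, Jia and Zhou (2024) and Chen, Yu and Zhao (2026) for mean--variance selection, and Li, Yu, Yuan and Zeng (2026) for a constrained Merton problem. The guarantees we know of in this literature concern convergence of the policy, or losses evaluated one episode at a time. We evaluate the wealth of the learning investor herself. The Bayesian literature does so under a prior; see Cvitani\'c et al.\ (2006), and B\"auerle and Grether (2017), who show that a long-horizon Bayesian investor with $\gamma>1$ acts on the least favorable drift.

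Several of our tools are borrowed. The ergodic Bellman equation and its variational form are standard in risk-sensitive control (Fleming and McEneaney 1995). The change of measure that turns a power investor into a logarithmic one is the \emph{myopic probability} of Guasoni and Robertson (2012), who use it for a known model. Its analogues are the R\'enyi divergence formulas of Bleuler, Lapidoth and Pfister (2019) for horse races and of Yagli, Altu\u{g} and Verd\'u (2017) for source coding; the latter also use that tilting permutes memoryless sources. Spreading wealth over candidate policies is the idea of Cover (1991). Cuchiero, Schachermayer and Wong (2019) show that such portfolios attain the Kelly growth rate over nonparametric classes. Their result says that one construction grows like the Kelly portfolio, whereas ours says that every learner that is optimal for a power utility must converge to it. Fan and Glynn (2021) use a related change of measure to show that optimized bandit algorithms have heavy regret tails. Their mechanism is insufficient exploration, which is absent here because the agent's actions do not affect her data. Our minimax analysis uses likelihood maximization over nets and Assouad's method (see Tsybakov 2009). To our knowledge, the conflict between the two goals, its price, and its dependence on the history have not been identified before.

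Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:theory} presents the main results. Section~\ref{sec:sv} treats the stochastic volatility model used by DDJZ, and Section~\ref{sec:concl} concludes. Proofs are in the appendix.

\section{Problem Formulation}\label{sec:setup}

We write $\T^d=(\R/2\pi\mathbb Z)^d$, and $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the supremum and $L^2$ norms on it. For $s\ge1$, $\|f\|_{(s)}$ is the H\"older norm that controls the derivatives of $f$ up to order $\lceil s\rceil-1$ and the H\"older constant, with exponent $s-\lceil s\rceil+1$, of the highest ones. Thus $\|\cdot\|_{(1)}$ is the Lipschitz norm. The stochastic exponential is denoted by $\mathcal E$. Unless stated otherwise,
\[
\gamma>1,\qquad q=1-1/\gamma\in(0,1).
\]

\subsection{Market Environment and Investment Objective}

The market has a bond, $n$ stocks and a factor process $X$ in $\T^d$. Volatilities are observable, as in DDJZ, so we work with the cumulative excess returns $Y\in\R^n$ normalized to unit covariance. Let $\tilde Y\in\R^{n'}$ collect the shocks that are not traded, and put $Z=(Y,\tilde Y)$. The dynamics are
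\begin{equation}\label{eq:model}
\dd Z_t=\beta(X_t)\dd t+\dd B_t,\qquad \dd X_t=\nu(X_t)\dd Z_t,\qquad \beta=(\theta,\eta),
\end{equation}
where $B$ is a Brownian motion. The matrix $\nu=(\nu_1,\nu_2)$ is smooth and $\nu\nu^\top$ is positive definite. The function $\theta$ is the market price of risk, and $m=\nu\beta$ is the drift of the factor.

We call $\beta$ a \emph{market}, and write $\theta_b$ for the first block of a market $b$. Let $\M^s_L=\{\beta:\|\beta\|_{(s)}\le L\}$, and let $\M=\bigcup_L\M^1_L$ be the set of all Lipschitz markets. The largest correlation between returns and factor movements is
\[
\rho=\max_{x,\ p\ne0}\frac{|\nu_1(x)^\top p|}{|\nu(x)^\top p|}.
\]
The \emph{one-factor model} is the case $n=n'=d=1$ and $\nu=\nu_0(x)(\rho,\sqrt{1-\rho^2})$, with $\nu_0>0$ and $0\le\rho<1$. There $\theta$ and $m$ are arbitrary. This is the model of DDJZ with time-independent coefficients and a compact factor space. A negative correlation is covered by replacing $Y$ with $-Y$.

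A strategy is described by its risk exposure $h_t\in\R^n$. With one stock, $h_t$ is the volatility times the fraction of wealth in the stock. Discounted wealth is
\[
W^h_t=\exp\Big\{\int_0^t h_u\cdot\dd Y_u-\frac12\int_0^t|h_u|^2\dd u\Big\},\qquad 0\le t\le T.
\]
Maximizing expected power utility amounts to maximizing the logarithm of the certainty equivalent. We define this quantity and the \emph{regret} by
\[
\CE_T(h;\beta)=\frac{1}{1-\gamma}\log\E^\beta\big[(W^h_T)^{1-\gamma}\big],\qquad
R_T(h;\beta)=\sup_{h'}\CE_T(h';\beta)-\CE_T(h;\beta).
\]
The equivalent relative wealth loss (ERWL) of $h$, in the terminology of DDJZ, is $1-e^{-R_T}$.

\subsection{Agent's Knowledge and Two Goals of Learning}

The process \eqref{eq:model} starts at time $-H\le0$ from a fixed factor value, with $Z_{-H}=0$. The agent watches it during the \emph{history} $[-H,0]$, and both watches and trades during $[0,T]$. She knows $\gamma$, $T$ and $\nu$, the last being identifiable from quadratic variations. She does not know $\beta$.

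A strategy is any process $h$ with $\int_0^T|h_t|^2\dd t<\infty$ almost surely that is progressively measurable for the filtration $(\F_t)$ generated by $Z$ and an independent random seed. Randomized algorithms are therefore included. The laws $\p^\beta$ are mutually equivalent on $[-H,T]$. Expectations are taken over the history as well as the trading period.

\begin{definition}\label{def:learn}
Fix history lengths $H=H_T$ with $H_T/T\to\alpha\in[0,\infty)$. A \emph{learner} $h$ is a choice of strategy for each $T\ge1$. A \emph{rule} is a map $F:\M\to C(\T^d;\R^n)$ that is continuous for the supremum norms on each $\M^1_L$. Let $\mathcal C\subset\M$.
\begin{enumerate}[(i)]
\item A learner has \emph{no regret} on $\mathcal C$ if $R_T(h;\beta)=o(T)$ for each $\beta\in\mathcal C$.
\item It \emph{learns} $F$ on $\mathcal C$ if $T^{-1}\int_0^T|h_t-F(\beta)(X_t)|^2\dd t\to0$ in $\p^\beta$-probability for each $\beta\in\mathcal C$.
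\end{enumerate}
\end{definition}

Neither requirement involves a rate or any uniformity in $\beta$. An online algorithm with a fixed amount of pre-training has $\alpha=0$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Ground Truth Solution and the Myopic Market}

Write $\mathcal A\varphi=\frac12\operatorname{tr}(\nu\nu^\top\nabla^2\varphi)$ and $D\varphi=\nu^\top\nabla\varphi=(D_1\varphi,D_2\varphi)$. The ergodic Hamilton--Jacobi--Bellman equation for a function $\varphi=\varphi_\beta$ and a constant $\kappa=\kappa(\beta)$ is
\begin{equation}\label{eq:hjb}
\mathcal A\varphi+\beta\cdot D\varphi+\frac12|D\varphi|^2-\frac q2|\theta+D_1\varphi|^2=(1-\gamma)\kappa .
\end{equation}
It defines \emph{Merton's rule} $u^*$ and the \emph{myopic market} $\hat\beta$:
\[
u^*_\beta=\frac{\theta+D_1\varphi}{\gamma},\qquad \hat\beta=(u^*_\beta,\ \eta+D_2\varphi).
\]
The term $D_1\varphi/\gamma$ is the hedging demand. \emph{Kelly's rule} is $\beta\mapsto\theta$. By construction, Merton's strategy in $\beta$ is Kelly's strategy in $\hat\beta$.

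Let $\mu_b$ be the invariant law of $X$ in the market $b$, and let $\langle\cdot,\cdot\rangle_b$ and $\|\cdot\|_b$ refer to $L^2(\mu_b)$. Identifying $u\in\R^n$ with $(u,0)\in\R^{n+n'}$, we put
\[
G(f,b)=\langle f,b\rangle_b-\tfrac12\|f\|_b^2,\qquad g(b)=\tfrac12\|\theta_b\|_b^2,\qquad I(b|\beta)=\tfrac12\|b-\beta\|_b^2 .
\]
Thus $G(u,b)=g(b)-\frac12\|u-\theta_b\|_b^2$ is the growth rate of a feedback policy $u$ in the market $b$, and $I$ is the relative entropy per unit of time.

\begin{lemma}\label{lem:truth}
For each $\beta\in\M$, equation \eqref{eq:hjb} has a classical solution, unique up to adding a constant to $\varphi$. The following statements hold, with $C$ independent of $H$, $T$ and the initial state, and uniform on each $\M^1_L$.
\begin{enumerate}[(i)]
\item The map $u^*$ is a rule, $\|u^*_\beta\|_{(s)}$ is bounded on $\M^s_L$, and $\beta\mapsto\hat\beta$ is a bijection of $\M$.
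\item $\kappa(\beta)=\min_{b\in\M}\{g(b)+I(b|\beta)/(\gamma-1)\}$, and $b=\hat\beta$ attains the minimum.
\item $|\sup_h\CE_T(h;\beta)-\kappa(\beta)T|\le C$. If $|h_t-u^*_\beta(X_t)|\le\eps$ throughout, then $R_T(h;\beta)\le\gamma\eps^2T/2+C$. If $\hat\p$ is the law with drift $\beta$ before time $0$ and $\hat\beta$ afterwards, then for every $h$,
\begin{equation}\label{eq:lower}
R_T(h;\beta)\ge\frac12\hat\E\int_0^T|h_t-u^*_\beta(X_t)|^2\dd t-C .
\end{equation}
\item The problem with horizon $T$ has an optimal feedback $u^*_{\beta,T}(t,x)$, and
\[
\E^\beta\int_0^T|u^*_{\beta,T}(t,X_t)-u^*_\beta(X_t)|^2\dd t\le C .
\]
\end{enumerate}
\end{lemma}

By (iv), it makes no difference in Definition~\ref{def:learn} whether the agent learns the stationary Merton strategy or the finite-horizon one. The next lemma applies Cover's construction. The strategy it describes estimates no coefficient and solves no equation.

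\begin{lemma}\label{lem:mix}
Given $s\ge1$, $L>0$ and $T\ge1$, there are finitely many feedback policies $u_1,\dots,u_M$ such that the strategy with wealth $M^{-1}\sum_jW^{u_j}$ satisfies
\[
\CE_t(h;\beta)\ge\kappa(\beta)t-CT^{d/(2s+d)}
\]
for all $\beta\in\M^s_L$, all $t\le T$ and all initial states. The constant $C$ does not depend on $T$.
\end{lemma}

\subsection{The Conflict between the Two Goals}

\begin{theorem}\label{thm:conflict}
Let $\alpha=0$.
\begin{enumerate}[(i)]
\item There is a learner with no regret on $\M$.
\item Every learner with no regret on $\M$ learns Kelly's rule on $\M$. Moreover, let $\check\beta$ be the market whose myopic market is $\beta$. If $H=0$, then every strategy satisfies
\[
\E^\beta\int_0^T|h_t-\theta(X_t)|^2\dd t\le 2R_T(h;\check\beta)+C .
\]
\item Every learner that learns Merton's rule on $\M$ has $\liminf_{T\to\infty}R_T(h;\beta)/T>0$ in every market with $\theta\not\equiv0$. In particular, its ERWL tends to $100\%$.
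\end{enumerate}
\end{theorem}

Merton and Samuelson (1974) showed that the Kelly portfolio does not become optimal for a power investor as the horizon grows. Theorem~\ref{thm:conflict} is consistent with their argument. An informed Kelly investor keeps her exposure through a long run of poor returns, whereas a learner of Kelly's rule lowers hers. A suitable learner lowers it to Merton's exposure on exactly the paths that determine expected utility. Learning thus supplies the caution that risk aversion calls for, including the hedging demand.

The assumption $\gamma>1$ cannot be dropped. Lemma~\ref{lem:mix} and the first two claims of Lemma~\ref{lem:truth}(iii) hold for $0<\gamma<1$ with the same proofs. In that case $\E[W_T^{1-\gamma}]$ is maximized, so following a no-regret learner with probability $1/T$ adds at most $(\log T)/(1-\gamma)$ to its regret. With the remaining probability the agent is free to learn Merton's rule.

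\subsection{The Exact Price of Learning a Given Rule}

An investor may insist on converging to Merton's rule, or to some other rule such as a fraction of Kelly's. The next theorem determines what this costs. Define
\begin{equation}\label{eq:price}
\kappa_F(\beta)=\min\Big\{\kappa(\beta),\ \inf_{b\in\mathcal C}\Big[G(F(b),b)+\frac{1+\alpha}{\gamma-1}\,I(b|\beta)\Big]\Big\}.
\end{equation}

\begin{theorem}\label{thm:price}
Let $\alpha\ge0$, let $F$ be a rule, and let $\mathcal C$ be any nonempty subset of $\M$.
\begin{enumerate}[(i)]
\item If $h$ learns $F$ on $\mathcal C$, then $\limsup_T\CE_T(h;\beta)/T\le\kappa_F(\beta)$ for all $\beta\in\mathcal C$.
\item There is a single learner that learns $F$ on $\mathcal C$ and has $\CE_T(h;\beta)/T\to\kappa_F(\beta)$ for all $\beta\in\mathcal C$.
\end{enumerate}
\end{theorem}

In \eqref{eq:price}, the market $b$ is one that the data may imitate. The first term in the brackets is the growth rate of the deceived learner. The second measures how unlikely the imitation is, and it increases with $\alpha$ because the history must imitate $b$ too. The learner in (ii) fits a model once and trades according to $F$ while she monitors the fit. She switches to the strategy of Lemma~\ref{lem:mix} as soon as the fit fails.

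\subsection{The Impact of History and Hedging Demand}

Let $\alpha^*\in[0,\infty]$ be the infimum of those $\alpha$ for which some learner both learns Merton's rule and has no regret on $\M$.

\begin{theorem}\label{thm:history}
\begin{enumerate}[(i)]
\item We always have $\alpha^*\ge1-1/\gamma$, with equality if $\rho=0$.
\item If $2\rho^2+\rho\sqrt q<1$, in particular if $\rho^2\le1/4$, then
\[
\alpha^*\le\frac{(\sqrt q+\rho)^2}{(1+\rho\sqrt q)(1-\rho\sqrt q-2\rho^2)}<\infty .
\]
\item In the one-factor model with $\rho^2\ge1/2$, we have $\alpha^*=\infty$ for every $\gamma>1$.
\end{enumerate}
\end{theorem}

The constant $1/2$ in (iii) is the smallest that works for all $\gamma>1$, because (ii) applies to any $\rho^2<1/2$ once $\gamma$ is close to $1$. The markets used to prove (iii) depend on $\alpha$. They contain a rare but very persistent regime. The history says little about the risk premium in that regime, yet this premium governs Merton's hedging demand in normal times.

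\subsection{The Minimax Regret}

We now drop the requirement of convergence and ask how small the regret can be.

\begin{theorem}\label{thm:minimax}
For $s\ge1$ and $L>0$ there are constants $0<c\le C$ such that, for all $H\ge0$ and $T\ge1$,
\[
c\,T(H+T)^{-\frac{2s}{2s+d}}\ \le\ \inf_h\sup_{\beta\in\M^s_L}R_T(h;\beta)\ \le\ C\,T(H+T)^{-\frac{2s}{2s+d}} .
\]
\end{theorem}

For a fixed horizon, the best possible ERWL in an incomplete market of unknown functional form is therefore of order $H^{-2s/(2s+d)}$. Two different strategies give the upper bound. When $H$ exceeds a large multiple of $T$, a plug-in strategy that is never updated suffices. Otherwise we use the model-free strategy of Lemma~\ref{lem:mix}.

\subsection{A Worked-Out Example: The Black--Scholes Market}

Let $\mathcal C_{\rm BS}$ consist of the constant markets $(\theta,0)$ with $\theta\in\R^n$. Here $\varphi=0$, $u^*=\theta/\gamma$ and $\kappa=|\theta|^2/(2\gamma)$.

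\begin{corollary}\label{cor:bs}
The best certainty-equivalent rate among learners of Merton's rule on $\mathcal C_{\rm BS}$ is
\[
\frac{|\theta|^2}{2\max\{\gamma,\Gamma\}},\qquad\text{where }\ \Gamma=\frac{\gamma^2}{2\gamma-1}+\frac{\gamma-1}{1+\alpha}.
\]
For $\theta\ne0$ it equals $\kappa$ if and only if $\alpha\ge1-1/\gamma$. For $\alpha=0$, the fraction of $\kappa$ that is lost is $(\gamma-1)^2/(3\gamma^2-3\gamma+1)$.
\end{corollary}

The corollary applies to any algorithm with the convergence property in Theorem~4 of DDJZ, if its mean policy is executed over consecutive episodes and the proceeds are reinvested. With $\gamma=3$, at least $4/19$ of Merton's certainty-equivalent excess return is lost in the long run, although the expected loss in the $k$th episode is $O(k^{-1}\log k)$. The two facts are compatible. The loss per episode weights past data by their probability, while the utility of compounded wealth also weights them by $W^{1-\gamma}$.

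In this market the minimax problem can be solved without asymptotics.

\begin{theorem}\label{thm:bs}
For all $H,T>0$,
\[
\inf_h\sup_{\beta\in\mathcal C_{\rm BS}}R_T(h;\beta)=\frac n2\log\Big(1+\frac{T}{\gamma H}\Big).
\]
The strategy $h_t=Y_t/(\gamma H+t)$ has exactly this regret for every $\theta$ and every $T$.
\end{theorem}

The computation behind Theorem~\ref{thm:bs} is that of Gaussian predictive densities under divergence loss (Corcuera and Giummol\`e 1999; Ghosh, Mergel and Datta 2008). The strategy divides the sample Sharpe ratio $Y_t/(H+t)$ by the effective risk aversion $(\gamma H+t)/(H+t)$. It starts as Merton's plug-in strategy and moves steadily toward Kelly's. For $\gamma=3$, $H=10$ and $T=26$, roughly the empirical design of DDJZ, the effective risk aversion ends at $1.56$.

\section{A Market with Stochastic Volatility}\label{sec:sv}

The conflict is not caused by the compact factor space or by the size of $\M$. Consider the model of Liu (2007), which DDJZ use in their experiments:
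\[
\theta(x)=\delta\sqrt x,\qquad
\dd X_t=(a-\iota X_t)\dd t+\bar\nu\sqrt{X_t}\,\big(\rho\,\dd B^1_t+\sqrt{1-\rho^2}\,\dd B^2_t\big).
\]
We take $\bar\nu>0$, $a\ge\bar\nu^2/2$ and $\rho\in[0,1)$ as known, and $\delta,\iota>0$ as unknown. Let $A$ be the unique negative root of
\begin{equation}\label{eq:root}
\tfrac12\bar\nu^2A^2-\iota A-\tfrac q2(\delta+\rho\bar\nu A)^2=0,
\end{equation}
and put
\[
k=\frac{\delta+\rho\bar\nu A}{\gamma},\qquad \kappa=\frac{aA}{1-\gamma},\qquad \hat\iota=\iota+(\gamma-1)\rho\bar\nu k-\bar\nu^2A .
\]
Then $\varphi(x)=Ax$, and Merton's long-horizon exposure is $k\sqrt x$.

\begin{proposition}\label{prop:sv}
Let $H=0$. The optimal certainty-equivalent rate is $\kappa$, and a single learner attains it for all $(\delta,\iota)$. Every learner that learns Merton's exposure for all $(\delta,\iota)$ satisfies, for all $(\delta,\iota)$,
\[
\liminf_{T\to\infty}\frac{R_T}{T}\ge\frac{a\,q^2k^2}{2\hat\iota}>0 .
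\]
\end{proposition}

The simulation study of DDJZ has $\gamma=3$, $\delta=0.2811$, $\iota=0.1374$, $a=35\iota$, $\bar\nu=0.9503$ and $\rho=0.5241$. For these values $\kappa\approx0.237$, and the lower bound is about $2.1$ percentage points per year.

\section{Conclusions}\label{sec:concl}

For an investor who learns while she trades, converging to Merton's strategy and attaining Merton's value are different goals. With a short history they exclude each other, and the second forces convergence to the Kelly portfolio. We have computed the exact price of the first goal, shown how it depends on history and hedging demand, and found the minimax regret for the second. A convergence theorem alone therefore does not show that an online algorithm serves a power investor well.

The results have limits. The conflict is a long-horizon effect carried by rare paths, as is power utility itself. Our nonparametric learners search over finite nets and are not computationally efficient. We have also not found the exact value of $\alpha^*$ for $0<\rho^2<1/2$, nor decided whether it is finite between the two ranges in Theorem~\ref{thm:history}.

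\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Aronson DG (1968) Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} 22:607--694.
\item B\"auerle N, Grether S (2017) Extremal behavior of long-term investors with power utility. arXiv:1703.04423.
\item Bleuler C, Lapidoth A, Pfister C (2019) Gambling and R\'enyi divergence. arXiv:1901.06278.
\item Chen K, Yu X, Zhao S (2026) A Bayesian oriented exploration and reinforcement learning in continuous-time mean-variance portfolio optimization. arXiv:2611.10759.
\item Corcuera JM, Giummol\`e F (1999) A generalized Bayes rule for prediction. \emph{Scand. J. Statist.} 26:265--279.
\item Cover TM (1991) Universal portfolios. \emph{Math. Finance} 1:1--29.
\item Cuchiero C, Schachermayer W, Wong TKL (2019) Cover's universal portfolio, stochastic portfolio theory, and the num\'eraire portfolio. \emph{Math. Finance} 29:773--803.
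\item Cvitani\'c J, Lazrak A, Martellini L, Zapatero F (2006) Dynamic portfolio choice with parameter uncertainty and the economic value of analysts' recommendations. \emph{Rev. Financial Stud.} 19:1113--1156.
\item Dai M, Dong Y, Jia Y, Zhou XY (2023) Data-driven Merton's strategies via policy randomization. arXiv:2312.11797.
\item Fan L, Glynn PW (2021) The fragility of optimized bandit algorithms. arXiv:2109.13595.
\item Fleming WH, McEneaney WM (1995) Risk-sensitive control on an infinite time horizon. \emph{SIAM J. Control Optim.} 33:1881--1915.
\item Ghosh M, Mergel V, Datta GS (2008) Estimation, prediction and the Stein phenomenon under divergence loss. \emph{J. Multivariate Anal.} 99:1941--1961.
\item Guasoni P, Robertson S (2012) Portfolios and risk premia for the long run. \emph{Ann. Appl. Probab.} 22:239--284.
\item Huang Y, Jia Y, Zhou XY (2024) Mean--variance portfolio selection by continuous-time reinforcement learning: Algorithms, regret analysis, and empirical study. arXiv:2412.16175.
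\item Jia Y, Zhou XY (2022) Policy gradient and actor--critic learning in continuous time and space: Theory and algorithms. \emph{J. Mach. Learn. Res.} 23(275):1--50.
\item Kardaras C, Robertson S (2012) Robust maximization of asymptotic growth. \emph{Ann. Appl. Probab.} 22:1576--1610.
\item Kelly JL (1956) A new interpretation of information rate. \emph{Bell System Tech. J.} 35:917--926.
\item Kolmogorov AN, Tikhomirov VM (1961) $\eps$-entropy and $\eps$-capacity of sets in functional spaces. \emph{Amer. Math. Soc. Transl. (2)} 17:277--364.
\item Li X, Yu X, Yuan F, Zeng Y (2026) Optimal portfolio and consumption under no-shorting constraints: The exploratory formulation and reinforcement learning. arXiv:2611.00700.
\item Liu J (2007) Portfolio selection in stochastic environments. \emph{Rev. Financial Stud.} 20:1--39.
\item Merton RC (1969) Lifetime portfolio selection under uncertainty: The continuous-time case. \emph{Rev. Econom. Statist.} 51:247--257.
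\item Merton RC, Samuelson PA (1974) Fallacy of the log-normal approximation to optimal portfolio decision-making over many periods. \emph{J. Financial Econom.} 1:67--94.
\item Tsybakov AB (2009) \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wang H, Zariphopoulou T, Zhou XY (2020) Reinforcement learning in continuous time and space: A stochastic control approach. \emph{J. Mach. Learn. Res.} 21(198):1--34.
\item Yagli S, Altu\u{g} Y, Verd\'u S (2017) Minimax R\'enyi redundancy. arXiv:1701.01103.
\end{list}}

\appendix
\section{Proof of Statements}

Positive constants $c,C$ may change from line to line. They may depend on $\nu,\gamma,s,\alpha,F$ and on bounds for the norms of the markets involved. They do not depend on $H$, $T$ or the initial state. We omit the argument $X_t$ inside time integrals.

\subsection{Preliminaries}

We use the following consequence of the two-sided Gaussian bounds of Aronson (1968). Suppose $Z$ has a measurable drift $f(t,X_t)$ with $|f|\le K$. Then the transition density of $X$ over any time span of at least $1/2$ lies between two positive constants depending only on $K$ and $\nu$. Also, a bounded initial density stays uniformly bounded.

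By Doeblin's argument, the transition kernels contract total variation exponentially fast. Hence $\mu_b$ exists, is unique, and has a density bounded above and below. It depends continuously on $b$ in total variation, because the time-one kernel does so by Pinsker's inequality. Put
\[
S_t(f)=\int_{-H}^t f\cdot\dd Z-\frac12\int_{-H}^t|f|^2\dd u .
\]
Then $S_t(b)-S_t(\beta)$ is the log-likelihood ratio of $\p^b$ to $\p^\beta$, and $G(b,b)-G(\beta,b)=I(b|\beta)$. If $H=O(T)$, then
\begin{equation}\label{eq:lln}
\frac1T\sup_{-H\le t\le T}\big|S_t(f)-(H+t)G(f,b)\big|\to0\quad\text{in $\p^b$-probability,}
\end{equation}
uniformly over $\|f\|_\infty,\|b\|_\infty\le K$. Indeed, Doob's inequality handles the martingale part. The drift part is Lipschitz in $t$ and has mean square error $O(T)$ at each $t$, by exponential mixing.

For any progressive $e$ with $\int_0^T|e|^2\dd t<\infty$ and $N=\mathcal E(\int_0^\cdot e\cdot\dd B)$, we have
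\begin{equation}\label{eq:exp}
\E\log N_T\le-\frac12\E\int_0^T|e|^2\dd t,\qquad
\p\Big(\Big|\int_0^Te\cdot\dd B\Big|>\eps\int_0^T|e|^2\dd t+\eps T\Big)\le2e^{-2\eps^2T}.
\end{equation}
The first bound follows from localization and conditional Jensen, since $N$ is a supermartingale. The second is Markov's inequality for $\mathcal E(\pm2\eps\int e\cdot\dd B)$.

We also use the theorem of Kolmogorov and Tikhomirov (1961) that a ball of $\|\cdot\|_{(s)}$ contains an $\eps$-net for $\|\cdot\|_\infty$ with at most $\exp(C\eps^{-d/s})$ elements.

\begin{lemma}\label{lem:pde}
Let $\mathcal H(x,p)=p^\top Q(x)p+f_1(x)\cdot p+f_0(x)$, where $Q$ is smooth and positive definite and $\|f_0\|_{(s)},\|f_1\|_{(s)}\le L$ for some $s\ge1$.
\begin{enumerate}[(i)]
\item The equation $\mathcal A\varphi+\mathcal H(x,\nabla\varphi)=\lambda$ has a classical solution $(\varphi,\lambda)$, unique up to adding a constant to $\varphi$. It satisfies $|\lambda|+\|\nabla\varphi\|_{(s)}\le C$. Within this class, $\nabla\varphi$ depends continuously on $(f_0,f_1)$ for the supremum norms.
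\item The equation $\partial_t\phi+\mathcal A\phi+\mathcal H(x,\nabla\phi)=0$ with $\phi(T,\cdot)=0$ has a classical solution, and $|\nabla\phi|\le C$ for all $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Bernstein's method. Suppose first that the coefficients are smooth. Evaluating the equation at the extrema of $\varphi$ gives $|\lambda|\le\|f_0\|_\infty$. Differentiate the equation, multiply by $\nabla\varphi$, and evaluate at a maximum of $|\nabla\varphi|^2$. This gives
\[
c|\nabla^2\varphi|^2\le C|\nabla^2\varphi||\nabla\varphi|+C(1+|\nabla\varphi|^3).
\]
The equation itself gives $|\nabla\varphi|^4\le C(1+|\nabla^2\varphi|^2)$. Together these bound $|\nabla\varphi|$ in terms of the Lipschitz norms of the coefficients. The $W^{2,p}$ and Schauder estimates then bound $\|\nabla\varphi\|_{(s)}$ and the $C^{2,1/2}$ norm of the mean-zero solution.

Existence follows by the continuity method along $(tf_0,tf_1)$, $0\le t\le1$. The linearization $(\psi,\ell)\mapsto\mathcal A\psi+\mathcal H_p\cdot\nabla\psi-\ell$, on mean-zero $\psi$, is invertible because it has index zero and is injective by the strong maximum principle. General coefficients are handled by mollification. The strong maximum principle also gives uniqueness, and uniqueness with compactness gives continuity.

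For (ii), comparison with time shifts gives $|\partial_t\phi|\le\|f_0\|_\infty$. The same two inequalities then hold at a maximum of $|\nabla\phi|^2$ over space and time. The resulting gradient bound extends the local solution to $[0,T]$, and we mollify as before.
\end{proof}

\subsection{Proof of Lemma \ref{lem:truth}}

(i) The quadratic part of \eqref{eq:hjb} is $\frac1{2\gamma}|D_1\varphi|^2+\frac12|D_2\varphi|^2$. Lemma~\ref{lem:pde} therefore gives existence, uniqueness and the claims about $u^*$.

Let $b=(\vartheta,\zeta)\in\M$. We have $\hat\beta=b$ if and only if $\beta=(\gamma\vartheta,\zeta)-D\varphi$ with $\varphi$ solving \eqref{eq:hjb}. After substituting for $\beta$, this says that $\chi=-\varphi$ solves
\[
\mathcal A\chi+(\gamma\vartheta,\zeta)\cdot D\chi+\tfrac12|D\chi|^2+\tfrac12\gamma(\gamma-1)|\vartheta|^2=(\gamma-1)\kappa .
\]
By Lemma~\ref{lem:pde} there is exactly one such $D\chi$, and it is Lipschitz. This proves bijectivity.

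(ii) Put $\Delta=b-\beta$ and $E=(E_1,E_2)=D\varphi_\beta-\Delta$. Integrate \eqref{eq:hjb} against $\mu_b$ and use $\int(\mathcal A\varphi+b\cdot D\varphi)\dd\mu_b=0$. The result is
\begin{equation}\label{eq:key}
2(\gamma-1)\kappa(\beta)=\|\Delta\|_b^2-\|E\|_b^2+q\|\theta_b+E_1\|_b^2 .
\end{equation}
Pointwise, $q|\theta_b+E_1|^2-|E|^2\le(\gamma-1)|\theta_b|^2$. Equality holds when $E=((\gamma-1)\theta_b,0)$, which is the case for $b=\hat\beta$.

(iii) We have $\hat\beta-\beta=((1-\gamma)u^*+D_1\varphi,\,D_2\varphi)$. It\^o's formula and \eqref{eq:hjb} give
\[
(W^{u^*}_T)^{1-\gamma}=e^{(1-\gamma)\kappa T+\varphi(X_0)-\varphi(X_T)}\,\frac{\dd\hat\p}{\dd\p^\beta}.
\]
With $N=W^h/W^{u^*}$, it follows that
\[
\Big|\CE_T(h;\beta)-\kappa T-\frac1{1-\gamma}\log\hat\E N_T^{1-\gamma}\Big|\le C .
\]
The drift of $Y$ under $\hat\p$ is $u^*$ after time $0$. Hence $N=\mathcal E(\int(h-u^*)\cdot\dd\hat B)$ for a $\hat\p$-Brownian motion $\hat B$.

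By Jensen's inequality, $\frac1{1-\gamma}\log\hat\E N_T^{1-\gamma}\le\log\hat\E N_T\le0$, with equality for $h=u^*$. This proves the first claim. The second follows from
\[
N_T^{1-\gamma}=\mathcal E\Big((1-\gamma)\int(h-u^*)\cdot\dd\hat B\Big)_T\exp\Big\{\frac{\gamma(\gamma-1)}2\int_0^T|h-u^*|^2\dd t\Big\}.
\]
Since $\gamma>1$, Jensen's inequality also gives $\frac1{1-\gamma}\log\hat\E N_T^{1-\gamma}\le\hat\E\log N_T$. With \eqref{eq:exp} this yields \eqref{eq:lower}.

(iv) Let $\phi_\beta$ be given by Lemma~\ref{lem:pde}(ii) for the Hamiltonian in \eqref{eq:hjb}. Put $u=(\theta+D_1\phi_\beta)/\gamma$ and $v=(u-\theta,D_2\phi_\beta)$. These are bounded uniformly in $T$, and
\begin{equation}\label{eq:finite}
(W^u_T)^{1-\gamma}=e^{\phi_\beta(0,X_0)}\,\mathcal E\Big(\int_0^\cdot v\cdot\dd B\Big)_T .
\end{equation}
As in (iii), $\E^\beta[(W^h_T)^{1-\gamma}\mid\F_0]\ge e^{\phi_\beta(0,X_0)}$ for every $h$, with equality for $h=u$. So $u=u^*_{\beta,T}$ is optimal. Now \eqref{eq:lower} gives the required bound with $\hat\E$ in place of $\E^\beta$. The integrand is a bounded function of $(t,X_t)$, and the densities of $X_t$ under the two laws are comparable for $t\ge1/2$. \qed

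\subsection{Proof of Lemma \ref{lem:mix}}

Let $\eps=T^{-s/(2s+d)}$. Take for $u_1,\dots,u_M$ an $\eps$-net of a ball of $\|\cdot\|_{(s)}$ that contains $u^*_\beta$ for all $\beta\in\M^s_L$. The strategy $h=\sum_jW^{u_j}u_j/\sum_jW^{u_j}$ has wealth $M^{-1}\sum_jW^{u_j}\ge M^{-1}\max_jW^{u_j}$. By Lemma~\ref{lem:truth}(iii),
\[
\CE_t(h;\beta)\ge\kappa(\beta)t-\log M-\gamma\eps^2t/2-C .
\]
Both $\log M$ and $\eps^2t$ are at most $CT^{d/(2s+d)}$. \qed

\subsection{Proof of Theorem \ref{thm:conflict}}

We first transfer information from one market to another.

\begin{lemma}\label{lem:change}
Let $\alpha\ge0$ and $\ell\in\R$. Suppose that $\p^b(\log W^h_T\le\ell T)$ stays bounded away from zero along a sequence $T\to\infty$. Then, along that sequence,
\[
\limsup\frac{\CE_T(h;\beta)}T\le\ell+\frac{1+\alpha}{\gamma-1}I(b|\beta).
\]
In particular, if $h$ learns $F$ in the market $b$, then
\begin{equation}\label{eq:upper}
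\limsup_{T\to\infty}\frac{\CE_T(h;\beta)}T\le G(F(b),b)+\frac{1+\alpha}{\gamma-1}I(b|\beta).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:lln}, $T^{-1}\log(\dd\p^b/\dd\p^\beta)\to(1+\alpha)I(b|\beta)$ in $\p^b$-probability. Therefore
\[
\E^\beta(W_T^h)^{1-\gamma}\ge e^{-(\gamma-1)\ell T}\,\p^\beta(\log W^h_T\le\ell T)\ge e^{-(\gamma-1)\ell T-(1+\alpha)I(b|\beta)T-o(T)},
\]
which is the first claim. Under $\p^b$, \eqref{eq:lln} also gives
\begin{equation}\label{eq:growth}
\log W^h_T=g(b)T+\int_0^T(h-\theta_b)\cdot\dd B-\frac12\int_0^T|h-\theta_b|^2\dd t+o_P(T).
\end{equation}
If $h$ learns $F$ in $b$, then $T^{-1}\int_0^T|h-\theta_b|^2\dd t\to\|F(b)-\theta_b\|_b^2$ in probability. By \eqref{eq:exp} the stochastic integral is then $o_P(T)$. Hence $T^{-1}\log W^h_T\to G(F(b),b)$, and \eqref{eq:upper} follows.
\end{proof}

We turn to the theorem.

(i) Use Lemma~\ref{lem:mix} with $s=1$ and $L=L_T\to\infty$, where $L_T$ grows so slowly that the error term remains $o(T)$.

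(ii) The inequality is \eqref{eq:lower} for the market $\check\beta$, because $\hat\p=\p^\beta$ when $H=0$. For the general claim, suppose that $h$ does not learn Kelly's rule in $\beta$. Then for some $\eps\in(0,1)$, along a sequence, the event $\{\int_0^T|h-\theta|^2\dd t\ge\eps T\}$ has $\p^\beta$-probability at least $\eps$.

Apply \eqref{eq:growth}, and \eqref{eq:exp} with $\eps/16$ in place of $\eps$. On this event, outside a set of vanishing probability, $\log W^h_T\le(g(\beta)-\eps/8)T$. Lemma~\ref{lem:change} and Lemma~\ref{lem:truth}(ii) give, along the sequence,
\[
\limsup\frac{\CE_T(h;\check\beta)}T\le g(\beta)-\frac\eps8+\frac{I(\beta|\check\beta)}{\gamma-1}=\kappa(\check\beta)-\frac\eps8 .
\]
So the regret in $\check\beta$ is not $o(T)$.

(iii) Take $b=\hat\beta$ in \eqref{eq:upper}. By Lemma~\ref{lem:truth}(ii) and (iii),
\begin{equation}\label{eq:gap}
\liminf_{T\to\infty}R_T(h;\beta)/T\ge\tfrac12\|u^*_b-\theta_b\|_b^2 .
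\end{equation}
Suppose the right side vanishes. Then $D_1\varphi_b=(\gamma-1)\theta_b$ everywhere. At a minimum of $\varphi_b$, both $D\varphi_b$ and $\theta_b$ vanish, so \eqref{eq:hjb} gives $(1-\gamma)\kappa(b)=\mathcal A\varphi_b\ge0$. Thus
\[
0\ge\kappa(b)=g(\hat b)+I(\hat b|b)/(\gamma-1),
\]
which forces $\hat b=b$ and $\theta_b\equiv0$. Since $\hat b=b=\hat\beta$, injectivity gives $\beta=b$. Hence $\theta\equiv0$. \qed

\subsection{Proof of Theorem \ref{thm:price}}

Part (i) follows from \eqref{eq:upper} and Lemma~\ref{lem:truth}(iii).

For (ii), fix $\eps\in(0,1)$ and $L$ with $\mathcal C_L=\mathcal C\cap\M^1_L\neq\emptyset$. We construct a learner such that, for all $T$ above some threshold and all $\beta\in\mathcal C_L$,
\begin{equation}\label{eq:goal}
\p^\beta\Big(\int_0^T|h-F(\beta)|^2\dd t>C\eps T\Big)\le\eps,\qquad \CE_T(h;\beta)\ge(\kappa_F(\beta)-C\eps)T,
\end{equation}
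where $C$ does not depend on $\eps$. This suffices. For each large integer $L$ choose $\eps$ with $(1+C)\eps\le1/L$, and then let $L$ increase with $T$ slowly enough that $T$ stays above the threshold.

\paragraph{The learner.}
The sets $\M^1_L$ and $\mathcal K=\M^1_L\cup F(\M^1_L)$ are compact for $\|\cdot\|_\infty$. The functions $G$ and $I$ are continuous on them, and $I$ vanishes only on the diagonal. Hence there is $\delta\in(0,\eps)$ such that $b,\beta\in\M^1_L$ and $I(\beta|b)\le\delta^2$ imply
\begin{equation}\label{eq:delta}
\|F(b)-F(\beta)\|_\infty\le\eps,\qquad \sup_{f\in\mathcal K}|G(f,b)-G(f,\beta)|\le\frac{\eps}{2(2+\alpha)} .
\end{equation}
Let $\mathcal N\subset\mathcal C_L$ be a finite $\delta$-net of $\mathcal C_L$, and put $\mathcal N'=\mathcal N\cup F(\mathcal N)$. Let $\tilde b$ maximize $S_{\eps T}(b)$ over $b\in\mathcal N$, with ties broken in a fixed order. Define
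\[
\tau=T\wedge\inf\Big\{t\ge\eps T:\ \max_{f\in\mathcal N'}|S_t(f)-(H+t)G(f,\tilde b)|\ge\eps T\Big\}.
\]
The learner holds the bond until $\eps T$ and uses the feedback $F(\tilde b)$ until $\tau$. At $\tau$ she starts the strategy of Lemma~\ref{lem:mix}, with $s=1$, from her current wealth.

Below, $\beta\in\mathcal C_L$ is the true market, $\beta_0\in\mathcal N$ satisfies $\|\beta-\beta_0\|_\infty\le\delta$, and $T$ is so large that $|H/T-\alpha|\le\eps$.

\paragraph{Convergence.}
By \eqref{eq:lln}, with probability tending to one uniformly in $\beta$,
\[
|S_t(f)-(H+t)G(f,\beta)|\le\eps\delta^2T/4\qquad\text{for all }t\le T,\ f\in\mathcal N' .
\]
On this event, $S_{\eps T}(\tilde b)\ge S_{\eps T}(\beta_0)$ implies $G(\tilde b,\beta)\ge G(\beta_0,\beta)-\delta^2/2$. Thus $I(\beta|\tilde b)\le I(\beta|\beta_0)+\delta^2/2\le\delta^2$. By \eqref{eq:delta}, $F(\tilde b)$ is within $\eps$ of $F(\beta)$, and the maximum defining $\tau$ never exceeds $3\eps T/4$. So $\tau=T$, and the first bound in \eqref{eq:goal} follows.

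\paragraph{Utility.}
Write $\kappa=\kappa(\beta)$ and $\kappa_F=\kappa_F(\beta)\le\kappa$. We may assume $\kappa_F>-\infty$. By Lemma~\ref{lem:mix} and the strong Markov property, for large $T$,
\begin{equation}\label{eq:after}
\E^\beta[W_T^{1-\gamma}\mid\F_\tau]\le\exp\big\{-(\gamma-1)\big(\log W_\tau+\kappa(T-\tau)-\eps T\big)\big\}.
\end{equation}
On $\{\tau=\eps T\}$ we have $W_\tau=1$, so the right side is at most $e^{-(\gamma-1)\kappa_FT+C\eps T}$.

On $\{\tau>\eps T,\ \tilde b=b\}$, the maximum defining $\tau$ is at most $\eps T$ at both times $\eps T$ and $\tau$. Using $H\ge\alpha\tau-\eps T$ and $\delta<\eps$, we obtain
\begin{align*}
\log W_\tau&=S_\tau(F(b))-S_{\eps T}(F(b))\ge\tau\,G(F(b),b)-C\eps T,\\
S_\tau(b)-S_\tau(\beta_0)&\ge(H+\tau)I(b|\beta_0)-2\eps T\ge(1+\alpha)\tau\,I(b|\beta)-C\eps T .
\end{align*}
Since $b\in\mathcal C$, definition \eqref{eq:price} now gives
\[
(\gamma-1)\log W_\tau+S_\tau(b)-S_\tau(\beta_0)\ge(\gamma-1)\kappa_F\tau-C\eps T .
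\]
Inserting this in \eqref{eq:after} and summing over $b$, we find
\[
\E^\beta W_T^{1-\gamma}\le e^{-(\gamma-1)\kappa_FT+C\eps T}\Big(1+\sum_{b\in\mathcal N}\E^\beta e^{S_\tau(b)-S_\tau(\beta_0)}\Big).
\]
Finally,
\begin{equation}\label{eq:lr}
e^{S_t(b)-S_t(\beta_0)}=\mathcal E\Big(\int_{-H}^\cdot(b-\beta_0)\cdot\dd B\Big)_t\exp\Big\{\int_{-H}^t(b-\beta_0)\cdot(\beta-\beta_0)\dd u\Big\},
\end{equation}
so each expectation in the sum is at most $e^{C\eps T}$. The set $\mathcal N$ does not depend on $T$. This proves the second bound in \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:history} and Corollary \ref{cor:bs}}

For constant markets $b=(y,0)$ and $\beta=(\theta,0)$, the bracket in \eqref{eq:price} with $F=u^*$ equals
\[
\frac{2\gamma-1}{2\gamma^2}|y|^2+\frac{1+\alpha}{2(\gamma-1)}|y-\theta|^2 .
\]
Its minimum over $y$ is $|\theta|^2/(2\Gamma)$, and $\Gamma\le\gamma$ is equivalent to $\alpha\ge q$. This proves Corollary~\ref{cor:bs}.

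By Theorem~\ref{thm:price}, the two goals are compatible on $\M$ if and only if
\begin{equation}\label{eq:compat}
\kappa(\beta)\le G(u^*_b,b)+\frac{1+\alpha}{\gamma-1}I(b|\beta)\qquad\text{for all }b,\beta\in\M .
\end{equation}
The constant markets show that $\alpha^*\ge q$. The equality in (i) is the case $\rho=0$ of (ii).

We need two identities. Put $v_b=\theta_b+D_1\varphi_b=\gamma u^*_b$. Taking $\beta=b$ in \eqref{eq:key} gives
\begin{equation}\label{eq:id1}
q\|v_b\|_b^2=\|D\varphi_b\|_b^2+2(\gamma-1)\kappa(b),\qquad\text{where }\kappa(b)\ge0 .
\end{equation}
Expanding the square gives $2\gamma G(u^*_b,b)=\|\theta_b\|_b^2+q\|v_b\|_b^2-\|D_1\varphi_b\|_b^2$. Hence
\begin{equation}\label{eq:id2}
2\gamma G(u^*_b,b)=\|\theta_b\|_b^2+\|D_2\varphi_b\|_b^2+2(\gamma-1)\kappa(b).
\end{equation}

\paragraph{Proof of (ii).}
All norms are in $L^2(\mu_b)$. By \eqref{eq:id1}, $\|D_1\varphi_b\|\le\rho\sqrt q\,\|v_b\|$, so $\|v_b\|\ge\|\theta_b\|/(1+\rho\sqrt q)$. Also by \eqref{eq:id1}, the last two terms of \eqref{eq:id2} sum to at least $(1-\rho^2)q\|v_b\|^2$. Therefore
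\begin{equation}\label{eq:Glow}
2(\gamma-1)G(u^*_b,b)\ge q\Big(1+\frac{q(1-\rho^2)}{(1+\rho\sqrt q)^2}\Big)\|\theta_b\|^2 .
\end{equation}
In the notation of \eqref{eq:key}, put $P=D\varphi_\beta=E+\Delta$ and $E'=E-\frac{\alpha}{1+\alpha}P$. Then
\[
\|E\|^2+\alpha\|\Delta\|^2=(1+\alpha)\|E'\|^2+\frac{\alpha}{1+\alpha}\|P\|^2,\qquad
\|E_1\|\le\|E'\|+\frac{\alpha\rho}{1+\alpha}\|P\| .
\]
By the Cauchy--Schwarz inequality, $\|E_1\|^2\le r(\|E\|^2+\alpha\|\Delta\|^2)$ with $r=(1+\alpha\rho^2)/(1+\alpha)\le1$. So \eqref{eq:key} yields
\[
2(\gamma-1)\kappa(\beta)-2(1+\alpha)I(b|\beta)\le q(\|\theta_b\|+\|E_1\|)^2-\frac{\|E_1\|^2}{r}\le\frac{q\|\theta_b\|^2}{1-qr}.
\]
Comparing with \eqref{eq:Glow}, we see that \eqref{eq:compat} holds whenever $r(1+2\rho\sqrt q+q)\le1-\rho^2$. This rearranges to
\[
\alpha(1+\rho\sqrt q)(1-\rho\sqrt q-2\rho^2)\ge(\sqrt q+\rho)^2 .
\]

\paragraph{Proof of (iii).}
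In the one-factor model we describe a market by the pair $(\theta,m)$. A change of the factor coordinate and of the time scale reduces us to $\nu_0=1$; it multiplies $\kappa$, $G$ and $I$ by a common constant. With $p=\varphi'$, equation \eqref{eq:hjb} becomes
\begin{equation}\label{eq:ode}
p'+2mp+p^2-q(\theta+\rho p)^2=-2(\gamma-1)\kappa .
\end{equation}
If $\Delta\theta$ and $\Delta m$ are the differences between the coefficients of $b$ and $\beta$, then
\[
2I(b|\beta)=\|\Delta\theta\|_b^2+\|\Delta m-\rho\Delta\theta\|_b^2/(1-\rho^2).
\]
If $m=\psi'/\psi$ for a positive periodic $\psi$, the invariant density is proportional to $\psi^2$.

We construct pairs $(b,\beta)$, indexed by $\eps\downarrow0$, such that $I(b|\beta)\to0$, $\kappa(\beta)$ is constant, and $\limsup G(u^*_b,b)<\kappa(\beta)$. This violates \eqref{eq:compat} for every $\alpha$. In this construction constants depend only on $\rho$ and $\gamma$. The factor drift is built from a Dirichlet eigenfunction, as in the worst-case model of Kardaras and Robertson (2012).

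\emph{Step 1: the factor.} Put $\delta=\eps^3$. Let $\Phi$ be the convolution of $y\mapsto\max\{y,-\eps y\}$ with a smooth even probability density supported in $[-\delta,\delta]$. Then $\Phi$ is positive and convex, and $|\Phi'|\le1$. It equals the original function for $|y|\ge\delta$ and is at most $\delta$ on $[-\delta,\delta]$. Set
\[
\psi(x)=\Phi(\cos x),\qquad m=\psi'/\psi .
\]
The half circle $\{\cos x<0\}$ is the rare regime. With $y=\cos x$,
\[
\psi''+\psi=\Phi''(y)\sin^2x+\Phi(y)-y\Phi'(y).
\]
The function $\Phi-y\Phi'$ vanishes for $|y|\ge\delta$ and has derivative $-y\Phi''$, so it is nonnegative. Hence $\psi''+\psi$ is nonnegative, vanishes for $|y|\ge\delta$, is positive where $\Phi'(y)=0$, and has integral at most $C$. For $J=\{\cos x\ge2\delta\}$ it follows that
\begin{equation}\label{eq:small}
\int_{J^c}\big[(\psi')^2+\psi(\psi''+\psi)\big]\dd x\le C\eps^2,\qquad \int\psi^2\dd x\to\frac\pi2 .
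\end{equation}

\emph{Step 2: the market $\beta$.} Put $a=q\rho^2/(1-q\rho^2)$, so that $a=q\rho^2(1+a)$. Define
\[
v=-\operatorname{sgn}(\sin x)\Big[\frac aq\,\frac{\psi''+\psi}{\psi}+\rho^2(1+a)^2m^2\Big]^{1/2},\qquad \theta_\beta=v-\rho am .
\]
The bracket is smooth, and it is positive except at $0$ and $\pi$. Near those points $v$ is a constant multiple of $\tan x$. So $\beta=(\theta_\beta,m)$ is a smooth market, and $\theta_\beta=\rho m=-\rho\tan x$ on $J$.

For $p=am=(a\log\psi)'$, the left side of \eqref{eq:ode} is $a\psi''/\psi+(a+a^2)m^2-qv^2=-a$. Therefore
\begin{equation}\label{eq:kbeta}
2\gamma\kappa(\beta)=a/q=\rho^2(1+a).
\end{equation}

\emph{Step 3: the market $b$.} Let $b=(\theta_b,m)$ with $\theta_b=\rho m\,\zeta(\cos x)$. Here $\zeta$ is smooth with values in $[0,1]$, vanishes below $\delta$, and equals $1$ above $2\delta$. The two markets agree on $J$. By \eqref{eq:small}, $I(b|\beta)\to0$ and
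\begin{equation}\label{eq:strong}
\theta_b\psi\to-\rho\sin x\cdot\mathbf 1_{\{|x|<\pi/2\}}\ \text{ in }L^2,\qquad \|\theta_b\|_b^2\to\rho^2 .
\end{equation}

We claim that $\kappa(b)\to0$. Take a smooth $w\ge0$ with $w=1$ on $\{\cos x\le-\delta\}$, $w=0$ on $\{\cos x\ge0\}$, and $|w'|\le C/\delta$. For $\sigma>0$, the market $b'=(\theta_b,\ m+w'/(w+\sigma))$ has invariant density proportional to $\psi^2(w+\sigma)^2$. Since $\theta_bw=0$, letting $\sigma\downarrow0$ gives
\[
g(b')\to0,\qquad I(b'|b)\to\frac{\int\psi^2(w')^2\dd x}{2(1-\rho^2)\int\psi^2w^2\dd x}\le\frac{C\delta}{\eps^2}=C\eps .
\]
The claim follows from Lemma~\ref{lem:truth}(ii).

\emph{Step 4: the hedging demand in $b$.} Let $p=\varphi_b'$. Since $\theta_b$ and $m$ are odd, uniqueness implies that $p$ is odd, so $p(0)=0$. On $J$, $p$ solves \eqref{eq:ode} with $m=-\tan x$ and $\theta=\rho m$, and the right side tends to zero. With $\omega=\sqrt{1-q\rho^2}$, direct substitution shows that the limiting initial value problem is solved by
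\[
p_0(x)=\tan x-\omega^{-1}\tan(\omega x).
\]
By continuous dependence, $p\to p_0$ locally uniformly on $(-\pi/2,\pi/2)$.

By \eqref{eq:id1}, $\|p\|_b^2\le q\|\theta_b+\rho p\|_b^2$. In particular $p\psi$ is bounded in $L^2$, so it converges weakly to $p_0\cos x$ on that interval. We have $p_0(x)\sin x>0$ for $x\ne0$. Hence \eqref{eq:strong} shows that $\langle\theta_b,p\rangle_b$ has a strictly negative limit. From
\[
(1-q\rho^2)\|p\|_b^2\le q\|\theta_b\|_b^2+2q\rho\langle\theta_b,p\rangle_b
\]
we obtain $\limsup\|p\|_b^2<a$. Finally, \eqref{eq:id2}, \eqref{eq:kbeta} and $0<1-\rho^2\le\rho^2$ give
\[
\limsup 2\gamma G(u^*_b,b)<\rho^2+(1-\rho^2)a\le2\gamma\kappa(\beta).
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

We first prove a concentration bound.

\begin{lemma}\label{lem:conc}
Suppose $Z$ has a drift that is a function of $(t,X_t)$ bounded by $K$, and let $|f(t,x)|\le\bar f(x)\le K$. Assume either that $X_0$ has a density bounded by $K$ or that $\bar f$ is constant. Then, for $T\ge1$, the variable $\Xi=\int_0^Tf(t,X_t)\dd t$ satisfies
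\[
\log\E e^{\Xi}\le\E\Xi+CT\|\bar f\|_2^2 .
\]
\end{lemma}

\begin{proof}
Set $f=0$ after $T$. Let $\mathcal G_k=\sigma(X_t:0\le t\le k)$, taken to be trivial for $k<0$. Put $\xi_k=\E[\Xi|\mathcal G_k]-\E[\Xi|\mathcal G_{k-1}]$ for $0\le k\le\lceil T\rceil$.

For $t\ge k+1$, the density bound and exponential mixing show that $x\mapsto\E[f(t,X_t)|X_k=x]$ has oscillation at most $Ce^{-c(t-k)}\|\bar f\|_2$. With $A_k=\int_{(k-1)^+}^{k+1}\bar f(X_t)\dd t$, it follows that
\[
|\xi_k|\le\E[A_k|\mathcal G_k]+\E[A_k|\mathcal G_{k-1}]+C\|\bar f\|_2\le C .
\]
Under either assumption, $\E[A_k^2|\mathcal G_{k-2}]\le C\|\bar f\|_2^2$, and so $\E[\xi_k^2|\mathcal G_{k-2}]\le C\|\bar f\|_2^2$. As $\xi_k$ is bounded and conditionally centered, $\E[e^{2\xi_k}|\mathcal G_{k-2}]\le e^{C\|\bar f\|_2^2}$. Iterate this over even and odd $k$ separately, and combine the two bounds by the Cauchy--Schwarz inequality.
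\end{proof}

\paragraph{Upper bound.}
Let $C_0\ge4$ be a constant chosen below. For $H\le C_0T$, Lemmas~\ref{lem:truth}(iii) and \ref{lem:mix} give the result.

Suppose $H>C_0T$. Put $\eps=H^{-s/(2s+d)}$, and let $\mathcal N\subset\M^s_L$ be an $\eps$-net with $\log|\mathcal N|\le CH\eps^2$. Let $\tilde b$ maximize $S_{-1}$ over $\mathcal N$, and use the strategy $h=u^*_{\tilde b,T}$.

\emph{Step 1: estimation error.} Take $\beta_0\in\mathcal N$ within $\eps$ of $\beta$, and put $e=b-\beta_0$ for $b\in\mathcal N$. Using \eqref{eq:lr}, Girsanov's theorem and $\frac12|e|\eps\le\frac1{16}|e|^2+\eps^2$, we get
\[
\p^\beta(\tilde b=b)\le\E^\beta\exp\Big\{\frac{S_{-1}(b)-S_{-1}(\beta_0)}2\Big\}\le \exp\{H\eps^2\}\ \E^{\beta+e/2}\exp\Big\{-\frac1{16}\int_{-H}^{-1}|e|^2\dd t\Big\}.
\]
Over each unit interval, the last integral is bounded and has conditional mean at least $c\|e\|_2^2$. The last expectation is therefore at most $\exp\{-cH\|e\|_2^2\}$. Summing over $b$, we obtain for some $c_1>0$ that
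\begin{equation}\label{eq:est}
\E^\beta\exp\{c_1H\|\tilde b-\beta\|_2^2\}\le\exp\{CH\eps^2\}.
\end{equation}

\emph{Step 2: the cost of a wrong model.} Condition on $\F_{-1}$, so that $\tilde b=b$ is fixed and $X_0$ has a bounded density. Let $\p'$ be the conditional law with drift $\beta$ on $[-1,0]$ and $b$ on $[0,T]$. Put $\Lambda=\dd\p^\beta/\dd\p'$, and define $\dd\Q=z^{-1}(W^h_T)^{1-\gamma}\dd\p'$, where $z$ is the normalizing constant.

Apply \eqref{eq:finite} in the market $b$. Under $\Q$, $X_0$ still has a bounded density, and the drift after time $0$ is $b+v$, whose first block is $h$. So $N=W^{h'}/W^h$ is a $\Q$-supermartingale for any strategy $h'$. By Jensen's inequality,
\[
\E^\beta[(W^{h'}_T)^{1-\gamma}|\F_{-1}]=z\,\E^\Q[\Lambda N_T^{1-\gamma}]\ge z\exp\{\E^\Q\log\Lambda\},
\]
while $\E^\beta[(W^h_T)^{1-\gamma}|\F_{-1}]=z\,\E^\Q\Lambda$.

With $\Delta=\beta-b$, we have
\[
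\log\Lambda=\int_0^T\Delta\cdot\dd B^\Q+\int_0^T\big(\Delta\cdot v-\tfrac12|\Delta|^2\big)\dd t .
\]
The Cauchy--Schwarz inequality, Lemma~\ref{lem:conc} and the bound $\E^\Q\int_0^T|\Delta|^2\dd t\le CT\|\Delta\|_2^2$ give
\[
\log\E^\Q\Lambda\le\frac12\log\E^\Q\exp\Big\{\int_0^T(2\Delta\cdot v+|\Delta|^2)\dd t\Big\}\le\E^\Q\log\Lambda+C_1T\|\Delta\|_2^2 .
\]
Taking $h'=u^*_{\beta,T}$, we conclude that
\[
\E^\beta[(W^h_T)^{1-\gamma}|\F_{-1}]\le V\exp\{C_1T\|\tilde b-\beta\|_2^2\},\qquad V=\E^\beta[e^{\phi_\beta(0,X_0)}|\F_{-1}].
\]

\emph{Step 3: averaging.} The weight $\bar V=V/\E^\beta V$ has mean one, and it is bounded because $\nabla\phi_\beta$ is bounded. Choose $C_0\ge C_1/c_1$. Jensen's inequality, \eqref{eq:est} and $H\eps^2\ge1$ give
\[
e^{(\gamma-1)R_T(h;\beta)}\le\E^\beta\big[\bar V e^{C_1T\|\tilde b-\beta\|_2^2}\big]\le\Big(\E^\beta\big[\bar V e^{c_1H\|\tilde b-\beta\|_2^2}\big]\Big)^{\frac{C_1T}{c_1H}}\le e^{CT\eps^2}.
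\]

\paragraph{Lower bound.}
Let $M=\lceil(H+T)^{1/(2s+d)}\rceil$, and divide $\T^d$ into $M^d$ equal cubes. Let $\chi_k$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It is supported inside the $k$th cube and equals $1$ on the concentric cube $U_k$ of half the side. Put $\eps=c_0M^{-s}$ and, for $\omega\in\{-1,1\}^{M^d}$,
\[
\theta_\omega=\eps\Big(\sum_k\omega_k\chi_k,\,0,\dots,0\Big),\qquad\beta_\omega=(\theta_\omega,0),\qquad u_\omega=\theta_\omega/\gamma .
\]
For small $c_0$, all $\beta_\omega$ lie in $\M^s_L$. The constants below do not depend on $c_0$.

Let $\Q_\omega$ have drift $\beta_\omega$ before time $0$ and $\beta_\omega/\gamma$ afterwards, and put $\Xi=-\frac q2\int_0^T|\theta_\omega|^2\dd t$. Girsanov's theorem gives
\[
\E^{\beta_\omega}(W^h_T)^{1-\gamma}=\E^{\Q_\omega}\big[e^{\Xi}(W^h_T/W^{u_\omega}_T)^{1-\gamma}\big].
\]
Bound this from below for a general $h$ by Jensen's inequality and \eqref{eq:exp}. Bound it from above for $h=u_\omega$ by Lemma~\ref{lem:conc} with $\bar f=\eps^2$. The result is
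\begin{equation}\label{eq:assouad}
R_T(h;\beta_\omega)\ge\frac12\int_0^T\E^{\Q_\omega}|h_t-u_\omega(X_t)|^2\dd t-CT\eps^4 .
\end{equation}

Fix $t\in[1/2,T]$, and let $\omega$ and $\omega'$ differ only in coordinate $k$. The relative entropy between $\Q_\omega$ and $\Q_{\omega'}$ is at most $C\eps^2(1+(H+T)M^{-d})\le Cc_0^2$. By Pinsker's inequality, their restrictions to $\F_{t-1/2}$ have common mass at least $1/2$ when $c_0$ is small.

Given $\F_{t-1/2}$, the event $\{X_t\in U_k\}$ has $\Q_\omega$-probability at least $cM^{-d}$. The log-likelihood ratio over $[t-1/2,t]$ exceeds $1$ with conditional probability at most $e^{-c/\eps^2}$. For small $c_0$, the latter bound is less than half the former for every $M\ge1$. Hence
\[
(\Q_\omega\wedge\Q_{\omega'})(X_t\in U_k)\ge cM^{-d},
\]
where the minimum is taken on $\F_t$. On $\{X_t\in U_k\}$ we have $|h_t-u_\omega|^2+|h_t-u_{\omega'}|^2\ge2\eps^2/\gamma^2$.

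Summing over $k$ and averaging over $\omega$, we see that the integrand in \eqref{eq:assouad} has average at least $c\eps^2$. The average regret is thus at least $cT\eps^2-CT\eps^4$. Fixing $c_0$ small proves the lower bound. \qed

\subsection{Proof of Theorem \ref{thm:bs}}

The Gaussian integrals below factor over coordinates, so we take $n=1$. Since $\varphi=0$, the proof of Lemma~\ref{lem:truth}(iii) gives the exact identity
\begin{equation}\label{eq:bsid}
e^{(\gamma-1)R_T(h;\theta)}=\E^0\Big[e^{\theta Y_T-\frac12\theta^2(H+T/\gamma)}(W^h_T)^{1-\gamma}\Big].
\end{equation}
For the stated strategy, It\^o's formula gives
\[
W_T=\Big(1+\frac T{\gamma H}\Big)^{-1/2}\exp\Big\{\frac{Y_T^2}{2(\gamma H+T)}-\frac{Y_0^2}{2\gamma H}\Big\}.
\]
Multiply the $\p^0$-density of $(Y_0,Y_T)$ by this exponential raised to the power $1-\gamma$, and integrate out $Y_0$. The result is exactly the centered normal density with variance $H+T/\gamma$. Hence \eqref{eq:bsid} equals $(1+T/(\gamma H))^{(\gamma-1)/2}$ for every $\theta$.

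For any strategy, average \eqref{eq:bsid} over a centered normal $\theta$ with variance $1/\lambda$, and put $H'=H+\lambda$. The average is $\E^0[\Psi W_T^{1-\gamma}]$, where
\[
\Psi=\Big(\frac{\lambda}{H'+T/\gamma}\Big)^{1/2}\exp\Big\{\frac{\gamma Y_T^2}{2(\gamma H'+T)}\Big\}.
\]
Since $\E^0[W_T|\F_0]\le1$, H\"older's inequality bounds it from below by
\[
\E^0\big[(\E^0[\Psi^{1/\gamma}|\F_0])^\gamma\big]
=\Big(\frac{\lambda}{H'+T/\gamma}\Big)^{\frac12}\Big(1+\frac T{\gamma H'}\Big)^{\frac\gamma2}\E^0e^{Y_0^2/(2H')}
=\Big(1+\frac T{\gamma H'}\Big)^{\frac{\gamma-1}2}.
\]
Let $\lambda\downarrow0$. \qed

\subsection{Proof of Proposition \ref{prop:sv}}

We first check that $0<k\le\delta/\gamma$. This is clear if $\rho=0$. Otherwise the left side of \eqref{eq:root} is positive at $-\delta/(\rho\bar\nu)$ and negative at $0$, so $A$ lies between these points.

The myopic market $b$ belongs to the same family, with parameters $(k,\hat\iota)$, both positive. The laws in the family are equivalent on finite horizons, since their drifts differ by multiples of $\sqrt X$ and $\int_0^TX_t\dd t<\infty$. Under $b$ we have $T^{-1}\int_0^TX_t\dd t\to a/\hat\iota$. This law of large numbers is all that Lemma~\ref{lem:change} and \eqref{eq:growth} require.

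The calculation \eqref{eq:key} remains valid for $\varphi=Ax$, and gives $\kappa=g(b)+I(b|\beta)/(\gamma-1)$. By \eqref{eq:growth} and \eqref{eq:exp}, Lemma~\ref{lem:change} applies to any family of strategies and any $\ell>g(b)$. So no certainty-equivalent rate exceeds $\kappa$.

For $0<k'<2\delta/\gamma$, let $A_t$ solve
\[
\dot A_t=\tfrac12\bar\nu^2A_t^2-\big(\iota+(\gamma-1)\rho\bar\nu k'\big)A_t-(\gamma-1)\big(k'\delta-\tfrac\gamma2k'^2\big),\qquad A_0=0 .
\]
The constant term is negative, so $A_t$ decreases to the negative root $A(k')$ of the right side. This root is continuous in $k'$, and $A(k)=A$. Under the exposure $k'\sqrt x$, the process
\[
W_t^{1-\gamma}\exp\Big\{A_{T-t}X_t+a\int_0^{T-t}A_u\dd u\Big\}
\]
is a positive local martingale, hence a supermartingale. This exposure therefore has certainty-equivalent rate at least $aA(k')/(1-\gamma)$. Taking $k'=k$ shows that the optimal rate is $\kappa$. Splitting wealth equally among the first $\lfloor T\rfloor$ positive rational values of $k'$, in a fixed enumeration, attains that rate for all $(\delta,\iota)$.

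Finally, Merton's exposure in $b$ is $\hat k\sqrt x$ with $0<\hat k\le k/\gamma$, by the first paragraph. As in \eqref{eq:gap}, a learner of Merton's exposure has
\[
\liminf_{T\to\infty}\frac{R_T}T\ge\frac{a}{2\hat\iota}(k-\hat k)^2\ge\frac{a\,q^2k^2}{2\hat\iota}.
\]
This completes the proof. \qed

\end{document}
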